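\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\title{\textbf{Consistent Robust Regression for Longitudinal Data\\ under Arbitrary Value-Dependent Recording Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}

\begin{document}
\maketitle

\begin{abstract}
Gross errors in longitudinal records often depend on the true values and affect covariates as well as responses. With one observation per subject, a fraction $\eps$ of such errors forces a worst-case bias of order $\eps$ on every estimator. We show that a second visit can remove this bias. Each visit record passes through an unknown mechanism that reads it and, with probability at most $\eps$, rewrites it arbitrarily. Suppose that the covariates are continuous and independent across visits, and that the residuals satisfy a completeness condition. Then sparse fixed effects can be estimated consistently from two visits for every $\eps<1/2$, even when the predictors far outnumber the $n$ subjects. The distributions of the random effects and errors need not be known. For Gaussian mixed models the minimax rate is $\eps/\sqrt{\log n}$. With three visits whose covariance has a one-factor form, the intercepts have the same minimax rate and the variance components have minimax rate $\eps/\log n$. Consistency is impossible at $\eps=1/2$, without within-subject dependence, or when the mechanisms can read the random effect or share a random seed.
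\end{abstract}

\section{Introduction}

Linear mixed-effects models \citep{laird1982} are the standard description of repeated measurements, and penalized versions handle large numbers of predictors \citep{schelldorfer2011}. The data to which they are applied often contain gross errors. A value is entered in the wrong unit, a sign is lost, or a device occasionally saturates. Such errors are functions of the true record, and many of them do not look like outliers.

Robust mixed-model procedures limit the damage by downweighting \citep{koller2016,agostinelli2016}. Our starting point is the work of \citet{wang2026}, who combine residual and leverage weights with a folded-concave penalty. Their goals are consistent estimation of sparse fixed effects, support recovery, and accurate variance components when both responses and covariates are contaminated. Their rates are derived for observations that follow the uncontaminated model, and their breakdown statement assumes that every contaminated record receives weight zero. This leaves open whether any method can reach those goals when a fixed fraction of the records is wrong.

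For independent observations the answer is no. In the model of \citet{huber1964}, the minimax error of sparse regression contains a term of order $\eps$ at every sample size \citep{chen2018,gao2020}; see also \citet{horowitz1995}. Known ways around this bound restrict what the errors can do. Consistency is possible if they are added to the response independently of the design \citep{bhatia2017,dorsi2021}. Logarithmic rates are possible if outliers are mean shifts that retain Gaussian noise \citep{cai2010,kotekal2025}, or if the covariates are guaranteed to be clean \citep{diakonikolas2026}. The cellwise model of \citet{alqallaf2009} allows arbitrary replacement values, but takes them to be independent of the clean data.

This paper lets the error at a visit depend arbitrarily on that visit's true record and rewrite all of it. At a single visit this includes Huber's model. The essential restriction is that the mechanism does not read the subject's other visits. We use those visits to construct signed weights under which the true residual at the first visit is almost constant. The mechanism can still alter only a fraction $\eps$ of the reweighted population. Contamination bias is proportional to the noise scale, so it vanishes with that scale.

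Several ingredients have precedents. Other visits serve as instruments for additive measurement error in \citet{griliches1986}. Our weights resemble deconvolution kernels \citep{stefanski1990} and the bridge functions of \citet{miao2018}. Identification of a latent variable from three conditionally independent measurements goes back to \citet{kruskal1977}. It was developed by \citet{allman2009}, extended to nonclassical measurement error by \citet{hu2008}, and made quantitative for finite rank by \citet{bhaskara2014}. Our estimator is of minimum distance type \citep{yatracos1985,donoho1988}.

We make three contributions. First, we prove that two visits suffice for consistent estimation and support recovery for every $\eps<1/2$, without a parametric model for the residuals. We know of no earlier consistency result that allows a fixed fraction of arbitrary value-dependent errors in both responses and covariates. Second, we determine the minimax rates for the fixed effects, intercepts and variance components in Gaussian models. The last two require a stability theorem for a three-way decomposition of infinite rank. Third, we show that several natural enlargements of the model make consistency impossible. The results concern statistical limits, and we do not give an efficient algorithm.

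Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Specification}

Subjects $i=1,\dots,n$ are independent and identically distributed, and we omit the index $i$. At visit $t=1,\dots,T$ the clean record is $O_t^\circ=(X_t,Y_t)\in\R^p\times\R$, where
\begin{equation}\label{eq:model}
Y_t=X_t^\top\beta^\star+U_t .
\end{equation}
The residual vector $U=(U_1,\dots,U_T)$ has an unknown law $F^\star$. In a mixed model, $U_t=\mu_t+Z_t^\top b+e_t$ consists of an intercept or time trend, the random effects, and an error.

The observed record $O_t$ is drawn from
\begin{equation}\label{eq:channel}
K_t(O_t^\circ,\cdot)=(1-\eps)\,\delta_{O_t^\circ}+\eps\,Q_t(O_t^\circ,\cdot),
\end{equation}
independently across visits given the clean records. Here $Q_t$ is an arbitrary unknown Markov kernel on $\R^{p+1}$, which may depend on $t$, on $n$ and on all the parameters. It may leave a record unchanged. Hence the probability of an error can be any function of the true record that is bounded by $\eps$. Additive outliers, unit and sign errors, and bad leverage points placed on a false regression plane all have this form.

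In addition, an adversary who sees the entire sample may replace all records of at most $\eta n$ subjects. The main case is $\eta=0$. We write $\hat P_n$ for the empirical law of the resulting subjects.

A \emph{model} $\theta$ consists of a vector $\beta$, a residual law $F$, the laws $G_t$ of the $X_t$, and kernels $Q_t$. The law of $(O_1,\dots,O_T)$ under \eqref{eq:model} and \eqref{eq:channel} is denoted by $P_\theta$, and $\theta^\star$ is the true model.

\subsection{Reweighting by Another Visit}

Weighting a subject by $g(U_2)$ turns the law of $U_1$ into the signed measure $\E[g(U_2);U_1\in\cdot]$. The next definition records how concentrated this measure can be made, and how large the weights must be. Fix $\bar\eps<1/2$ and put $\alpha=(1-2\bar\eps)/8$. For a measure $w$, let $\|w\|=\sup_{|f|\le1}|w(f)|$.

\begin{definition}\label{def:res}
A residual law has \emph{resolution} $(h,\Lambda,\zeta)$ if there are a function $g$ with $|g|\le\Lambda$, a probability measure $w$, and a half-open interval $I$ of length $h$ such that
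\[
w(I)\ge1-\alpha,\qquad \big\|\E[g(U_2);U_1\in\cdot]-w\big\|\le\zeta .
\]
\end{definition}

In a random-intercept model, nonnegative weights cannot make $U_1$ more concentrated than $e_1$. Signed weights can. The weights appear only in the analysis, and the estimator does not need to know them.

\subsection{Minimum Distance Objective}

We use only two or three visits, so let $T\in\{2,3\}$ here. Let $s$ bound the sparsity of $\beta^\star$, and set
\[
\delta_n=\sqrt{\frac{s\log(ep/s)+\log n}{n}},\qquad M=\lceil\delta_n^{-1/4}\rceil .
\]
Let $\mathcal H$ consist of the sets $\{(x,y):ay+x^\top v\le a'\}$ and their complements, where $a,a'\in\R$ and $v$ is $2s$-sparse. Let $\cF_M$ consist of the finite real linear combinations
\[
f=\sum_j c_j\one_{H_j\cap H_j'},\qquad H_j,H_j'\in\mathcal H,\quad \sum_j|c_j|\le4M,\quad \|f\|_\infty\le1 .
\]
This class contains every step function of a residual $y-x^\top\beta$ that is bounded by one and has at most $M$ steps, for $s$-sparse $\beta$. Define
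\[
d_M(P,P')=\sup_{f_1,\dots,f_T\in\cF_M}\big|(P-P')(f_1\otimes\dots\otimes f_T)\big| .
\]
Given a class $\Theta$ of models that satisfy Assumptions~\ref{a1}--\ref{a3} below, choose any $\hat\theta\in\Theta$ with
\begin{equation}\label{eq:objective}
d_M(P_{\hat\theta},\hat P_n)\le\inf_{\theta\in\Theta}d_M(P_\theta,\hat P_n)+1/M .
\end{equation}

We use two classes. Call $F$ an \emph{$M$-cell law} if, for each $t$, there is a partition of $\R$ into at most $M$ intervals such that $U_t$ is independent of the other coordinates given the interval that contains it. The \emph{distribution-free estimator} takes $T=2$ and all models whose residual law is an $M$-cell law.

The \emph{Gaussian estimator} takes $T=3$ and all \emph{factor models}, in which
\begin{equation}\label{eq:factor}
U_t=\mu_t+\tau_tB+\sigma_t\varepsilon_t,\qquad \mu_t\in\R,\quad \tau_t,\sigma_t\in[1/\kappa,\kappa].
\end{equation}
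Here $B,\varepsilon_1,\varepsilon_2,\varepsilon_3$ are independent standard normal variables and $\kappa>1$ is fixed. This estimator also returns the mean $\hat\mu$ and covariance matrix $\hat V$ of the fitted residual law.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Assumptions}

Let $S$ be the support of $\beta^\star$ and let $r_n=\delta_n+\eta$. Let $\iota_M(F)$ be the infimum of $\|F-F'\|$ over $M$-cell laws $F'$. Positive constants $c,C$ may change from line to line. They never depend on $n,p,s,\eps,\eta,\beta^\star$ or the kernels $Q_t$.

\begin{assumption}\label{a1}
\textbf{Sampling.} The vectors $X_1,\dots,X_T$ are independent of one another and of $U$.
\end{assumption}

\begin{assumption}\label{a2}
\textbf{Design.} For every $t$ and every $2s$-sparse unit vector $v$, the variable $X_t^\top v$ has a density bounded by $L$, and $\E|X_t^\top v|\le L$.
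\end{assumption}

\begin{assumption}\label{a3}
\textbf{Sparsity and contamination.} The coefficient vector has at most $s$ nonzero entries, $\delta_n\le1$, and $\eps\le\bar\eps<1/2$. The bounds $s$, $L$ and $\eps$ are known.
\end{assumption}

\noindent\textbf{Remark.}
Assumption~\ref{a1} is the main restriction. It holds when exposures are randomized afresh at each visit, and in the simulation design of \citet{wang2026}. The effects of independent baseline variables that are not part of the record can be absorbed into $U$. Proposition~\ref{prop:limits}(c) shows that the assumption cannot simply be dropped. Assumption~\ref{a2} holds for centered Gaussian designs with eigenvalues bounded away from zero and infinity.

\subsection{Theoretical Results}

\begin{theorem}[Non-asymptotic bound]\label{thm:oracle}
Under Assumptions~\ref{a1}--\ref{a3}, there are constants $c,C$, depending only on $\bar\eps$, for which the following holds with probability at least $1-1/n$. Whenever $F^\star$ has resolution $(h,\Lambda,\zeta)$ and
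\[
\rho:=\zeta+\Lambda\{\iota_M(F^\star)+1/M+\eta\}\le c,
\]
the distribution-free estimator satisfies
\[
\|\hat\beta-\beta^\star\|_2\le C\,L\,h\,(\eps+\rho).
\]
\end{theorem}

\begin{remark}
The usual contamination bias is $\eps$ times the noise scale. Here the noise scale is replaced by the resolution $h$. The estimator does not use $h$, $\Lambda$ or $\zeta$, so the bound may be optimized over them.
\end{remark}

\begin{theorem}[Consistency and support recovery]\label{thm:consistent}
Let Assumptions~\ref{a1}--\ref{a3} hold with $L$, $\bar\eps$ and $F^\star$ fixed. Suppose that $(U_1,U_2)$ has a density and is complete, in the sense that
\begin{equation}\label{eq:complete}
\E[\varphi(U_1)\mid U_2]=0\ \text{ for a bounded }\varphi\quad\Longrightarrow\quad\varphi(U_1)=0\ \text{ a.s.}
\end{equation}
If $s\log(ep/s)=o(n)$ and $\eta\to0$, then the distribution-free estimator satisfies
\[
\|\hat\beta-\beta^\star\|_2\to0
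\]
in probability, uniformly over $\beta^\star$, the designs and the kernels $Q_t$. If also $\min_{j\in S}|\beta^\star_j|\ge a$ for a fixed $a>0$, then $\{j:|\hat\beta_j|>a/2\}=S$ with probability tending to one.

The conditions on $F^\star$ hold if $U_t=\mu_t+b+e_t$, where $b,e_1,e_2$ are independent, $b$ has support $\R$, and each $e_t$ has a density and a characteristic function without zeros.
\end{theorem}

\begin{remark}
No moments or symmetry are required of $b$ or $e_t$. The theorem covers $\eps=0.49$, with the errors chosen in full knowledge of $\beta^\star$ and of the estimator. In that case only about a quarter of the subjects have two correct records.
\end{remark}

\begin{theorem}[Rates in Gaussian mixed models]\label{thm:gauss}
Under Assumptions~\ref{a1}--\ref{a3}, there are constants $c,C$, depending only on $\bar\eps,L,\kappa$, for which the following hold with probability at least $1-1/n$ when $r_n\le c$.
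\begin{enumerate}
\item[(a)] Suppose that $(U_1,U_2)$ is Gaussian, its covariance matrix $V$ has eigenvalues in $[1/\kappa,\kappa]$, and $|V_{12}|\ge1/\kappa$. Then the distribution-free estimator satisfies
\[
\|\hat\beta-\beta^\star\|_2\le C\frac{\eps+r_n^c}{\sqrt{\log(1/r_n)}} .
\]
\item[(b)] Suppose that $(U_1,U_2,U_3)\sim N(\mu,V)$ has the form \eqref{eq:factor}. Then the Gaussian estimator satisfies
\[
\|\hat\beta-\beta^\star\|_2+\|\hat\mu-\mu\|_2\le C\frac{\eps+r_n^c}{\sqrt{\log(1/r_n)}},
\qquad
\|\hat V-V\|_{\mathrm F}\le C\frac{\eps+r_n^c}{\log(1/r_n)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A $3\times3$ covariance matrix has the form \eqref{eq:factor}, for some $\kappa$, if its entries are positive and $V_{tt}>V_{tj}V_{tk}/V_{jk}$ for distinct $t,j,k$. This covers every nondegenerate random-intercept model. It also covers the random intercept and slope model simulated by \citet{wang2026}, where the off-diagonal entries lie in $[1,1.25]$ and the diagonal entries exceed $2$. In both cases the random-effect covariance and the error variance are linear functions of $V$, so they are estimated at the same rate.
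\end{remark}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix any $T\ge2$, designs satisfying Assumptions~\ref{a1} and \ref{a2}, and a residual law $N(\mu,V)$ with eigenvalues in $[1/\kappa,\kappa]$. Let $0<\eps<1/2$, suppose that $\eta+1/n\le1/2$, and put $\ell_0=\log\{1/(\eta+1/n)\}$. Compare the parameter $(\beta,\mu,V)=(0,\mu,V)$ with any one of
\[
\Big(\frac{c\eps}{\sqrt{\ell_0}}\mathbf e_1,\ \mu,\ V\Big),\qquad
\Big(0,\ \mu+\frac{c\eps}{\sqrt{\ell_0}}\one,\ V\Big),\qquad
\Big(0,\ \mu,\ \Big(1+\frac{c\eps}{\ell_0}\Big)^2V\Big),
\]
where $\mathbf e_1$ is the first coordinate vector and $c=c(T,L,\kappa)$ is small. In each case the contamination can be chosen so that the two observed samples coincide with probability at least $3/4$ under a coupling. Hence, under one of the two parameters, any estimator errs by at least half their distance with probability at least $3/8$.
\end{theorem}

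\begin{remark}
Suppose that $s\log(ep/s)\le n^{1-a}$ for a fixed $a>0$. Then $\log(1/r_n)\asymp\ell_0$, and Theorems~\ref{thm:gauss} and \ref{thm:lower} match whenever $\eps\ge r_n^c$. In particular, for $\eta=0$ and fixed $\eps$, the minimax rates are
\[
\frac{\eps}{\sqrt{\log n}}\quad\text{for $\beta^\star$ and $\mu$},\qquad\qquad
\frac{\eps}{\log n}\quad\text{for the variance components.}
\]
No fixed number of further visits improves these orders. If $\eta\ge1/n$, then $\log n$ is replaced by $\log(1/\eta)$, so the two levels of contamination do not contribute additively.
\end{remark}

\begin{proposition}[Limits of identification]\label{prop:limits}
Let $U_t=\tau B+\sigma\varepsilon_t$ be a Gaussian random-intercept model with $\tau\ge0$, $\sigma>0$ and any $T$, and let Assumptions~\ref{a1} and \ref{a2} hold. In each of the following cases, $\beta=0$ and $\beta=\delta\mathbf e_1$ can produce the same observed law, with $c=c(T,L,\tau,\sigma)$.
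\begin{enumerate}
\item[(a)] $\eps=1/2$ and $\delta$ is arbitrary.
\item[(b)] $0<\eps<1/2$, $\delta=c\eps$, and either $\tau=0$ or the kernels $Q_t$ may also read $B$.
\item[(c)] $0<\eps<1/2$, $\delta=c\eps/\sqrt{\log(1/\eps)}$, and the kernels of a subject may read a common uniform variable that is independent of the clean data.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (a) shows that the range of $\eps$ in Theorem~\ref{thm:consistent} is optimal. Part (b) shows that the protection comes from the random effect. In part (c), a continuous time-invariant covariate included in every record can serve as the common variable.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Within-subject dependence changes what robust regression can achieve. When recording errors arise separately at each visit, two visits can identify the fixed effects, however the errors depend on the true record. In Gaussian factor models a third visit identifies the intercepts and variance components. The Gaussian rates are logarithmic and cannot be improved. In particular, no procedure can attain the clean-data rate uniformly over these errors.

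Several questions remain open. The estimator searches over sparse supports, and we do not know whether its rates can be attained in polynomial time. We have not determined minimax rates for non-Gaussian errors, or for $\eps$ smaller than $r_n^c$. Our proofs also bound the error probability for every value of the record, and do not cover a bound on its average alone.

\begin{thebibliography}{99}

\bibitem[Agostinelli and Yohai(2016)]{agostinelli2016}
Agostinelli, C. and Yohai, V.~J. (2016). Composite robust estimators for linear mixed models. \emph{J. Amer. Statist. Assoc.} 111, 1764--1774.

\bibitem[Allman et~al.(2009)]{allman2009}
Allman, E.~S., Matias, C. and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.

\bibitem[Alqallaf et~al.(2009)]{alqallaf2009}
Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.

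\bibitem[Bhaskara et~al.(2014)]{bhaskara2014}
Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{Conference on Learning Theory}.

\bibitem[Bhatia et~al.(2017)]{bhatia2017}
Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. In \emph{Advances in Neural Information Processing Systems} 30.

\bibitem[Cai and Jin(2010)]{cai2010}
Cai, T.~T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

\bibitem[Chen et~al.(2018)]{chen2018}
Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
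Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Diakonikolas et~al.(2026)]{diakonikolas2026}
Diakonikolas, I., Gao, C., Kane, D.~M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

\bibitem[Donoho and Liu(1988)]{donoho1988}
Donoho, D.~L. and Liu, R.~C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.

\bibitem[d'Orsi et~al.(2021)]{dorsi2021}
d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In \emph{International Conference on Machine Learning}.

\bibitem[Gao(2020)]{gao2020}
Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.

\bibitem[Griliches and Hausman(1986)]{griliches1986}
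Griliches, Z. and Hausman, J.~A. (1986). Errors in variables in panel data. \emph{J. Econometrics} 31, 93--118.

\bibitem[Horowitz and Manski(1995)]{horowitz1995}
Horowitz, J.~L. and Manski, C.~F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

\bibitem[Hu and Schennach(2008)]{hu2008}
Hu, Y. and Schennach, S.~M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

\bibitem[Huber(1964)]{huber1964}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Koller(2016)]{koller2016}
Koller, M. (2016). robustlmm: an R package for robust estimation of linear mixed-effects models. \emph{J. Stat. Softw.} 75(6), 1--24.

\bibitem[Kotekal and Gao(2025)]{kotekal2025}
Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inform. Theory} 71.

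\bibitem[Kruskal(1977)]{kruskal1977}
Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 95--138.

\bibitem[Laird and Ware(1982)]{laird1982}
Laird, N.~M. and Ware, J.~H. (1982). Random-effects models for longitudinal data. \emph{Biometrics} 38, 963--974.

\bibitem[Miao et~al.(2018)]{miao2018}
Miao, W., Geng, Z. and Tchetgen Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Schelldorfer et~al.(2011)]{schelldorfer2011}
Schelldorfer, J., B\"uhlmann, P. and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scand. J. Stat.} 38, 197--214.

\bibitem[Stefanski and Carroll(1990)]{stefanski1990}
Stefanski, L.~A. and Carroll, R.~J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.

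\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Y., Lu, Y., Zhang, T. and Ran, M. (2026). Adaptive penalized doubly robust regression for longitudinal data. arXiv:2602.21711.

\bibitem[Yatracos(1985)]{yatracos1985}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

\end{thebibliography}

\newpage
\appendix
\section*{Proofs}

The upper bounds compare two models $\theta$ and $\tilde\theta$, and a tilde marks the objects of the second. For a record $(x,y)$ write
\[
u=y-x^\top\beta,\qquad \tilde u=y-x^\top\tilde\beta,\qquad \xi=u-\tilde u=x^\top\Delta,\qquad \Delta=\tilde\beta-\beta .
\]
For a finite signed or complex measure $w$ on $\R$, let $\nu_{\theta,w}$ be the image of $G_1\otimes w$ under $(x,u)\mapsto(x,x^\top\beta+u)$. Its norm is $\|w\|$.

Let $R$ be an integrable random weight such that $(R,U_1)$ is independent of $X_1$ and of the randomization in $K_1$. By Assumption~\ref{a1}, this holds for functions of $O_2$ or of $B$. Then, for bounded $\varphi$,
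\begin{equation}\label{eq:weight}
\E[R\,\varphi(O_1)]=\nu_{\theta,w}(K_1\varphi),\qquad w=\E[R;U_1\in\cdot].
\end{equation}
Now let $\nu=\nu_{\theta,w}$, $\tilde\nu=\nu_{\tilde\theta,\tilde w}$ and $|\varphi|\le1$. Since $K_1\varphi=(1-\eps)\varphi+\eps Q_1\varphi$ and $|Q_1\varphi|\le1$,
\begin{equation}\label{eq:key}
|\nu(K_1\varphi)-\tilde\nu(\tilde K_1\varphi)|\le\rho
\quad\Longrightarrow\quad
(1-\eps)|\nu(\varphi)-\tilde\nu(\varphi)|\le\eps(\|w\|+\|\tilde w\|)+\rho .
\end{equation}

\subsection*{A.1. Auxiliary Lemmas}

\begin{lemma}[Uniform deviation]\label{lem:vc}
With probability at least $1-1/n$, $d_M(\hat P_n,P_{\theta^\star})\le C/M+2\eta$.
\end{lemma}

\begin{proof}
Let $k=\min(2s,p)$. By Sauer's lemma on each support, $\mathcal H$ picks out at most $2\binom pk(em)^{k+2}$ subsets of $m$ points. Hence the sets $\prod_{t\le T}(H_t\cap H_t')$ form a class of VC dimension $D\le Cs\log(ep/s)$. The expected uniform deviation of an empirical measure over such a class is at most $C\sqrt{D/n}$ \citep[Chapters 3 and 4]{devroye2001}. By the bounded differences inequality, the deviation is at most $C\delta_n$ with probability at least $1-1/n$.

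Each test function in $d_M$ is a combination of indicators of these sets, with absolute coefficient sum at most $(4M)^3$. Moreover $M^3\delta_n\le16/M$. Replacing $\eta n$ subjects changes the average of a function bounded by one by at most $2\eta$.
\end{proof}

\begin{lemma}[Cell approximation]\label{lem:cell}
Partition the range of a continuous variable $W$ into $M$ intervals of equal probability. Let $W'$ be drawn afresh from the law of $W$ conditioned on the interval containing $W$.
\begin{enumerate}
\item[(a)] If $(W,Z)$ is a Gaussian vector with eigenvalues bounded away from zero and infinity, then $\|\mathcal L(W,Z)-\mathcal L(W',Z)\|\le CM^{-1/2}$. Consequently $\iota_M(F)\le CM^{-1/2}$ for the Gaussian laws in Theorem~\ref{thm:gauss}.
\item[(b)] If $F$ has a density, then $\iota_M(F)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the map $w\mapsto\mathcal L(Z\mid W=w)$ is Lipschitz in total variation. The law of $Z$ given $W'=w$ is its average over the cell of $w$. The distance is therefore at most $C\,\E\min(1,|W-W'|)$. The two unbounded cells have total probability $2/M$, and the others have total length at most $C\sqrt{\log M}$. This gives the first bound. Resampling all coordinates of $U$ in turn produces an $M$-cell law, and the triangle inequality gives the second bound.

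In (b), $F$ has a copula density. Resampling replaces it by its averages over a grid of mesh $1/M$, and these converge in $L^1$.
\end{proof}

\begin{lemma}[Undoing the errors in a weight]\label{lem:lift}
Fix a model, a visit $t$, and a partition of $\R$ into at most $M$ intervals $I_j$ with $\Prob(U_t\in I_j)>0$. For each bounded $g$ there is a function $f$ of the observed residual, constant on each $I_j$ and linear in the cell averages of $g$, such that
\[
\|f\|_\infty\le\frac{\|g\|_\infty}{1-2\eps},\qquad
\E[f(O_t)\mid U_t\in I_j]=\E[g(U_t)\mid U_t\in I_j]\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
The transition matrix from the cell of $U_t$ to the cell of the observed residual is $(1-\eps)\mathrm{Id}+\eps Q$, with $Q$ stochastic. By the Neumann series it has an inverse whose $\ell_\infty$ operator norm is at most $1/(1-2\eps)$. Apply the inverse to the vector of cell averages of $g$.
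\end{proof}

\begin{lemma}[Comparison of fixed effects]\label{lem:slopes}
Let $\theta$ and $\tilde\theta$ have $M$-cell residual laws. Suppose that the residual law of $\theta$ has resolution $(h,\Lambda,\zeta)$ and that
\[
\rho:=\zeta+\frac{\Lambda\,d_M(P_\theta,P_{\tilde\theta})}{1-2\eps}\le\alpha .
\]
Then $\|\Delta\|_2\le CLh(\eps+\rho)$, where $C$ depends only on $\bar\eps$.
\end{lemma}

\begin{proof}
Assume $\Delta\ne0$. Take $g,w,I$ from Definition~\ref{def:res}. Let $f$ be given by Lemma~\ref{lem:lift} for the model $\theta$ and its cells at visit 2, after merging any cell of probability zero with a neighbor. By the cell property, $\E_\theta[f(O_2)\mid U_1]=\E_\theta[g(U_2)\mid U_1]$.

Use the same weight in the other model, and put $\tilde w=\E_{\tilde\theta}[f(O_2);\tilde U_1\in\cdot]$. Since $(1-2\eps)f/\Lambda\in\cF_M$, identity \eqref{eq:weight} shows that \eqref{eq:key} applies to every $\varphi\in\cF_M$, with $\|w\|=1$.

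The density of $\tilde w$ with respect to the law of $\tilde U_1$ is constant on the cells of $\tilde\theta$. Let $q(\tilde u)\in\{\pm1\}$ be its sign. Taking $\varphi=q(\tilde u)$ in \eqref{eq:key} gives
\begin{equation}\label{eq:wnorm}
\|\tilde w\|\le\frac{1+\rho}{1-2\eps}\le C .
\end{equation}

We next show that $\|\Delta\|_2\le Lh/\alpha$. Suppose otherwise, and take
\[
\varphi=\one\{u\in I\}-q(\tilde u)\one\{u\notin I\}.
\]
Writing $q$ as a combination of indicators of half-lines shows that $\varphi\in\cF_M$. We have $\nu(\varphi)\ge1-2\alpha$. For fixed $\tilde u$, Assumption~\ref{a2} gives $\tilde G_1(\tilde u+\xi\in I)\le Lh/\|\Delta\|_2\le\alpha$. Hence $\tilde\nu(\varphi)\le-(1-2\alpha)\|\tilde w\|$. Now \eqref{eq:key} gives
\[
(1-2\eps-2\alpha)(1+\|\tilde w\|)\le\rho .
\]
The left side is at least $6\alpha$, a contradiction.

It remains to obtain the factor $\eps+\rho$. Let $m$ be a median of $\xi$ under $G_1$, and put $H=\{\xi>m\}$ and $H'=\{\tilde u\le z\}$. By \eqref{eq:key} and \eqref{eq:wnorm}, $\nu$ and $\tilde\nu$ differ by at most $C(\eps+\rho)$ on $H$, on $H'$, on $H\cap H'$ and on the whole space. The product form of $\tilde\nu$ gives
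\[
\tilde\nu(H)=\tilde G_1(H)\,\tilde\nu(1),\qquad \tilde\nu(H\cap H')=\tilde G_1(H)\,\tilde\nu(H').
\]
The first identity implies $|\tilde G_1(H)-1/2|\le C(\eps+\rho)$. The second then implies
\begin{equation}\label{eq:cov}
\nu(H\cap H')-\tfrac12\nu(H')\le C(\eps+\rho).
\end{equation}
Put $a=\|\Delta\|_2/(4L)$. Under $G_1$ and conditionally on $H$, we have $\xi>m+a$ with probability at least $1/2$. Since $H'=\{u\le z+\xi\}$ and $u$ is independent of $\xi$ under $\nu$, the left side of \eqref{eq:cov} equals
\[
\tfrac14\{\nu(H'\mid H)-\nu(H'\mid H^c)\}\ \ge\ \tfrac18\,w\big((z+m,z+m+a]\big).
\]
The interval $I$ is covered by at most $1+h/a$ intervals of this form, and $a\le h/(4\alpha)$. For some $z$ the right side is therefore at least $ca/h$. Comparison with \eqref{eq:cov} completes the proof.
\end{proof}

\begin{lemma}[Gaussian resolution]\label{lem:res}
For every $\Omega\ge1$, the law in Theorem~\ref{thm:gauss}(a) has resolution $(C/\Omega,\,Ce^{C\Omega^2},\,0)$.
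\end{lemma}

\begin{proof}
Let $Z_1,Z_2$ be the standardized residuals and let $\varrho$ be their correlation, so that $|\varrho|\ge c$. Then
\[
\E\big[e^{i\omega Z_2/\varrho+\omega^2(1-\varrho^2)/(2\varrho^2)}\,\big|\,Z_1\big]=e^{i\omega Z_1}.
\]
The function $j(z)=(\sin z/z)^2$ is the characteristic function of a law on $[-2,2]$. Averaging the display over $\omega$ and taking real parts gives a function $g_0$ with $|g_0|\le e^{C\Omega^2}$ and $\E[g_0(U_2)\mid U_1]=j(\Omega Z_1)$. Divide $g_0$ by $\E j(\Omega Z_1)\ge c/\Omega$. The resulting measure $w$ is a probability measure. Since $j(z)\le z^{-2}$, it satisfies $w(|Z_1|>a/\Omega)\le C/a$, which is at most $\alpha$ for a large constant $a$.
\end{proof}

For a factor model write $(A_tf)(b)=\E[f(O_t)\mid B=b]$, and let $\gamma$ be the standard normal law. The next lemma shows that three visits determine these conditional expectations up to a sign, with polynomial stability.

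\begin{lemma}[Stability of the latent factor]\label{lem:factor}
Let $\theta,\tilde\theta$ be factor models, and suppose that
\[
\max\{d_M(P_\theta,P_{\tilde\theta}),M^{-1/2}\}\le r\le c .
\]
Then there is $\varsigma\in\{\pm1\}$ such that
\[
\big\|A_1\varphi-(\tilde A_1\varphi)(\varsigma\,\cdot)\big\|_{L^2(\gamma)}\le Cr^c\qquad\text{for all }\varphi\in\cF_M .
\]
\end{lemma}

\begin{proof}
Put $\ell=\log(1/r)$. Call a function of a record \emph{admissible} if its real and imaginary parts lie in $\ell^C\cF_M$. Write $\approx$ for equality up to $Cr^c$, in $L^2(\gamma)$ for functions and in modulus for numbers. The constants in these conventions change only a bounded number of times, and powers of $\ell$ are absorbed by decreasing $c$.

\emph{Step 1: two basic facts.} The records are independent given $B$. Hence, for admissible $f_t$,
\begin{equation}\label{eq:tri}
\int\prod_{t=1}^3A_tf_t\,d\gamma\approx\int\prod_{t=1}^3\tilde A_tf_t\,d\gamma .
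\end{equation}
Let $W_t=(U_t-\mu_t)/\tau_t=B+\sqrt{v_t}\,\varepsilon_t$, where $v_t=\sigma_t^2/\tau_t^2$. Put $(\Gamma_tg)(b)=\E g(b+\sqrt{v_t}\,\varepsilon_t)$. Each $A_tf$ equals $\Gamma_tg$ for some $g$ with $\|g\|_\infty\le\|f\|_\infty$. In particular, $A_tf$ and its first two derivatives are bounded by $C\|f\|_\infty$.

Conversely, given a bounded function $g$ of $W_t$, let $\Phi_tg$ be the function from Lemma~\ref{lem:lift} with $M$ cells of equal probability. Then $A_t\Phi_tg-\Gamma_tg=\Gamma_tg_1$, where $g_1$ has mean zero on every cell and $\|g_1\|_\infty\le C\|g\|_\infty$. Lemma~\ref{lem:cell}(a), with $Z=B$, bounds the $L^1(\gamma)$ norm of $\Gamma_tg_1$ by $CM^{-1/2}\|g\|_\infty$. Since $\Gamma_tg_1$ is also bounded,
\begin{equation}\label{eq:onto}
\Phi_tg\text{ is admissible and }A_t\Phi_tg\approx\Gamma_tg\qquad\text{whenever }\|g\|_\infty\le\ell^C .
\end{equation}
The same facts hold for $\tilde\theta$.

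\emph{Step 2: products transfer between the models.} We claim that, for admissible $f,f',f''$,
\begin{equation}\label{eq:transfer}
A_1f\approx(A_1f')(A_3f'')\quad\Longrightarrow\quad\tilde A_1f\approx(\tilde A_1f')(\tilde A_3f'').
\end{equation}
Let $D=\tilde A_1f-(\tilde A_1f')(\tilde A_3f'')$. For $|g|\le1$, apply \eqref{eq:tri} to $(f,\tilde\Phi_2g,1)$ and to $(f',\tilde\Phi_2g,f'')$, and subtract. By the hypothesis and \eqref{eq:onto}, $\E[D(B)g(\tilde W_2)]\approx0$ uniformly in $g$. Thus $\E[D(B)\mid\tilde W_2]$ is $O(r^c)$ in $L^1$. It is bounded by $\ell^C$, so it is also $O(r^c)$ in $L^2$.

Let $d_k$ be the coefficients of $D$ in the orthonormal Hermite basis. Conditional expectation between jointly Gaussian variables multiplies the $k$th coefficient by the $k$th power of their correlation. With $a_1=\mathrm{corr}(B,\tilde W_2)$ we obtain
\[
\sum_ka_1^{2k}|d_k|^2\le Cr^c .
\]
On the other hand, $D(B)$ is the conditional expectation given $B$ of a function of $(\tilde W_1,\tilde W_3)$ bounded by $\ell^C$. By sufficiency, that function may be taken to depend only on the precision-weighted average of $\tilde W_1$ and $\tilde W_3$. If $a_2$ is the correlation of this average with $B$, then
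\[
\sum_ka_2^{-2k}|d_k|^2\le\ell^C .
\]
Both correlations are bounded away from $0$ and $1$. H\"older's inequality gives $\sum_k|d_k|^2\le Cr^c$, which proves \eqref{eq:transfer}.

\emph{Step 3: the models differ by a change of variable.} Let $g_*(w)=w\one\{|w|\le\ell\}$, so that $A_t\Phi_tg_*\approx b$. Define the real function
\[
\psi=\tilde A_3\Phi_3g_*,\qquad |\psi|\le C\ell .
\]
For $|\omega|\le\ell$ put
\[
f_\omega=\Phi_1\big(e^{i\omega w}\one\{|w|\le\ell\}\big),\qquad p_\omega=\tilde A_1f_\omega,\qquad E_\omega(b)=e^{i\omega b-v_1\omega^2/2}.
\]
By \eqref{eq:onto}, $A_1f_\omega\approx E_\omega$ and $A_1(\partial_\omega f_\omega+v_1\omega f_\omega)\approx ibE_\omega$, uniformly in $\omega$. Therefore \eqref{eq:transfer} gives
\[
p_0\approx1,\qquad \partial_\omega p_\omega\approx(i\psi-v_1\omega)\,p_\omega .
\]
Solve this linear equation by variation of constants. Since $\psi$ is real, $|E_\omega(\psi)/E_{\omega'}(\psi)|\le1$ for $|\omega'|\le|\omega|$, so the errors are not amplified. Hence
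\begin{equation}\label{eq:char}
p_\omega\approx E_\omega\circ\psi,\qquad \int E_\omega\circ\psi\,d\gamma\approx\int E_\omega\,d\gamma,
\end{equation}
where the second relation uses \eqref{eq:tri} with $(f_\omega,1,1)$.

Now let $f$ be admissible and write $A_1f=\Gamma_1g$. Truncate $g$ to $[-\ell^2,\ell^2]$ and apply Fourier inversion to its Gaussian convolution. This gives a function $k$ with $|k|\le\ell^C$ such that
\[
(A_1f)(b)=\int_{-\ell}^{\ell}k(\omega)E_\omega(b)\,d\omega+O(r)
\]
uniformly for $|b|\le\ell^2/2$. The same holds after one differentiation in $b$. This interval contains the range of $\psi$, and its complement has $\gamma$-measure $O(r)$. Thus $A_1f\approx A_1\int k(\omega)f_\omega\,d\omega$. By \eqref{eq:transfer} with $f''=1$, we get $\tilde A_1f\approx\int k(\omega)p_\omega\,d\omega$. Together with \eqref{eq:char} this yields
\begin{equation}\label{eq:compose}
\tilde A_1f\approx(A_1f)\circ\psi,\qquad \int(A_1f)'\circ\psi\,d\gamma\approx\int(A_1f)'\,d\gamma .
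\end{equation}

\emph{Step 4: the change of variable is $b\mapsto\pm b$.} Let $\chi=A_1\tilde\Phi_1g_*$. Since $\tilde A_1\tilde\Phi_1g_*\approx b$, relation \eqref{eq:compose} gives $\chi\circ\psi\approx b$. Also $\tilde A_1\Phi_1g_*\approx\psi$, by \eqref{eq:transfer} with $f'=1$. Applying \eqref{eq:tri} to $(\Phi_1g_*,1,\Phi_3g_*)$ and to $(\tilde\Phi_1g_*,1,\Phi_3g_*)$ now gives
\[
\int\psi^2d\gamma\approx1,\qquad \int b\chi\,d\gamma\approx\int b\psi\,d\gamma .
\]
By Gaussian integration by parts and the second relation in \eqref{eq:compose},
\begin{equation}\label{eq:stein}
\int(\psi'+\chi'\circ\psi)\,d\gamma\approx\int b\psi\,d\gamma+\int b\chi\,d\gamma\approx2\int b\psi\,d\gamma .
\end{equation}

Put $J(b)=\chi(\psi(b))-b$. Its first two derivatives are bounded by $\ell^C$, and $J\approx0$. The identity $\int J'^2d\gamma=\int J(bJ'-J'')\,d\gamma$ shows that $\|J'\|_{L^2(\gamma)}\le Cr^{c_1}$ for some $c_1>0$. It follows that $|J'|\le1/2$ on the interval $|b|\le\sqrt{c_1\ell}$. Otherwise $|J'|\ge1/4$ on a subinterval of length $\ell^{-C}$, whose $\gamma$-measure is at least $c\,\ell^{-C}r^{c_1/2}$, and this is impossible for small $r$.

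On that interval $\psi'\cdot(\chi'\circ\psi)=1+J'>0$. By continuity the two factors have a common constant sign $\varsigma$ there, and
\[
\varsigma(\psi'+\chi'\circ\psi)\ge2\sqrt{1+J'}\ge2-2|J'| .
\]
The complement of the interval has measure at most $2r^{c_1/2}$, and the integrand in \eqref{eq:stein} is bounded by $\ell^C$. Hence $\varsigma\int b\psi\,d\gamma\ge1-Cr^c$, and so $\int(\psi-\varsigma b)^2d\gamma\le Cr^c$. Since $A_1\varphi$ is Lipschitz, the lemma follows from \eqref{eq:compose} and the symmetry of $\gamma$.
\end{proof}

\subsection*{A.2. Theorems and Propositions}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Choose an $M$-cell law $F$ with $\|F-F^\star\|\le\iota_M(F^\star)+1/M$. Let $\theta$ be $\theta^\star$ with $F^\star$ replaced by $F$. Then $\|P_\theta-P_{\theta^\star}\|\le\|F-F^\star\|$, and $F$ has resolution $(h,\Lambda,\zeta+\Lambda\|F-F^\star\|)$. On the event of Lemma~\ref{lem:vc}, \eqref{eq:objective} and the triangle inequality give
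\[
d_M(P_\theta,P_{\hat\theta})\le C\{\iota_M(F^\star)+1/M+\eta\}.
\]
Apply Lemma~\ref{lem:slopes} with $\tilde\theta=\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
By \eqref{eq:complete} and the Hahn--Banach theorem, the functions $\E[g(U_2)\mid U_1]$ with bounded $g$ are dense in $L^1(\mathcal L(U_1))$. Given $h>0$, let $w$ be the law of $U_1$ conditioned on an interval of length $h$ and positive probability. It follows that for every $\zeta>0$ there is a finite $\Lambda$ such that $F^\star$ has resolution $(h,\Lambda,\zeta)$.

Take $\zeta$ to be half the constant $c$ of Theorem~\ref{thm:oracle}. We have $M\to\infty$, and $\iota_M(F^\star)\to0$ by Lemma~\ref{lem:cell}(b). Hence $\rho\le c$ for all large $n$, and then $\|\hat\beta-\beta^\star\|_2\le CLh$ with probability at least $1-1/n$. The threshold for $n$ does not depend on $\beta^\star$, the designs or the kernels. Since $h$ is arbitrary, uniform consistency follows, and so does support recovery.

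For the last assertion, the joint density exists because $e_1$ and $e_2$ have densities. Suppose that $\E[\varphi(U_1)\mid U_2]=0$, and put $m(z)=\E\varphi(\mu_1+z+e_1)$. For all $\omega$,
\[
0=\E[\varphi(U_1)e^{i\omega(U_2-\mu_2)}]=\E[m(b)e^{i\omega b}]\ \E e^{i\omega e_2}.
\]
Thus $m(b)=0$ almost surely. The function $m$ is continuous and $b$ has full support, so $m\equiv0$. By Wiener's Tauberian theorem, the translates of a density whose Fourier transform has no zeros span a dense subspace of $L^1(\R)$. Therefore $\varphi=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $r=Cr_n^{1/8}$ and $\ell=\log(1/r)\asymp\log(1/r_n)$, and work on the event of Lemma~\ref{lem:vc}.

For (a), Lemma~\ref{lem:cell} gives $\iota_M(F^\star)+1/M+\eta\le r$. Use Lemma~\ref{lem:res} with $\Omega$ a small multiple of $\sqrt\ell$, so that $\Lambda\le Cr^{-1/2}$. Theorem~\ref{thm:oracle} gives the claim.

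For (b), let $\theta=\theta^\star$ and $\tilde\theta=\hat\theta$, so that $d_M(P_\theta,P_{\tilde\theta})\le r$. Write $\eps'=\eps+r^c$, where $c$ is smaller than all the other exponents of $r$ below. Replace both residual laws by their cell approximations and apply Lemmas~\ref{lem:slopes} and \ref{lem:res} to the first two visits. This gives
\begin{equation}\label{eq:beta}
\|\Delta\|_2\le C\eps'/\sqrt\ell,\qquad\text{and hence}\qquad \E_{\tilde G_1}|\xi|\le C\eps'/\sqrt\ell .
\end{equation}

We now treat visit 1 and drop its index. Put $v=\tau^2+\sigma^2$, and let $\varsigma$ be the sign from Lemma~\ref{lem:factor}. For $z=\lambda+i\omega$, use the weight $e^{zB-z^2/2}$ in the model $\theta$, and $e^{z\varsigma B-z^2/2}$ in the model $\tilde\theta$. These weights have $L^2(\gamma)$ norm $e^{|z|^2/2}$. Let $\Omega$ be a sufficiently small multiple of $\sqrt\ell$. By Lemma~\ref{lem:factor}, \eqref{eq:weight} and the Cauchy--Schwarz inequality, \eqref{eq:key} holds with $\rho=Cr^c$ for all $|\lambda|,|\omega|\le\Omega$. It holds for every $\varphi$ with $|\varphi|\le1$ whose real and imaginary parts lie in $\cF_M$.

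The weighted law $w$ of $U_1$ is Gaussian with the complex mean $\mu+\tau z$. Explicitly,
\[
w(du)=e^{\tau^2\omega^2/(2v)}\,e^{i\tau\omega(u-m)/v}\,N(m,v)(du),\qquad m=\mu+\tau\lambda,
\]
so that $\|w\|=e^{\tau^2\omega^2/(2v)}$. The measure $\tilde w$ has the same form with $(\tilde\mu,\varsigma\tilde\tau,\tilde v)$ in place of $(\mu,\tau,v)$. We compare the locations, norms and phases of these measures.

\emph{Locations.} Take $\omega=0$, and let $\varphi=\pm1$ according as $u\le(m+\tilde m)/2$ or not. By \eqref{eq:key} and \eqref{eq:beta}, the distribution functions of $N(m,v)$ and $N(\tilde m,\tilde v)$ differ at this midpoint by at most
\[
\frac{\eps}{1-\eps}+Cr^c+\frac{C\eps'}{\sqrt\ell}\le\min(C\eps',1-c).
\]
Hence $|m-\tilde m|\le C\eps'$ for all $|\lambda|\le\Omega$. Taking $\lambda=\pm\Omega$ gives $|\tau-\varsigma\tilde\tau|\le C\eps'/\Omega$. In particular $\varsigma=1$.

\emph{Norms.} Let $\varphi$ be a step approximation, with $M$ steps and modulus at most one, to
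\[
e^{-i\tau\omega(u-m)/v}\,\one\{|u-m|\le\ell\}.
\]
The uniform error can be made $O(\Omega\ell/M)=O(r)$, so $\nu(\varphi)=\{1+O(r)\}\|w\|$. Since $|\tilde\nu(\varphi)|\le\|\tilde w\|$ and $\|w\|\ge1$, \eqref{eq:key} gives $\|\tilde w\|\ge(1-2\eps-Cr^c)\|w\|$. The same argument applies with the models interchanged. Taking $\omega=\Omega$ and logarithms gives
\begin{equation}\label{eq:icc}
|\tau^2/v-\tilde\tau^2/\tilde v|\le C\eps'/\Omega^2 .
\end{equation}
Together with the bound on $\tau-\tilde\tau$, this implies $|\tau/v-\tilde\tau/\tilde v|\le C\eps'/\Omega$.

\emph{Phases.} Keep the same $\varphi$, and put $\vartheta=\tau\omega(m-\tilde m)/v$. Since $u=\tilde u+\xi$, the phase of the integrand in $\tilde\nu(\varphi)$ is
\[
\frac{\tilde\tau\omega(\tilde u-\tilde m)}{\tilde v}-\frac{\tau\omega(\tilde u+\xi-m)}{v}
=\vartheta+\omega\Big(\frac{\tilde\tau}{\tilde v}-\frac\tau v\Big)(\tilde u-\tilde m)-\frac{\tau\omega\xi}{v}.
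\]
Under $\tilde G_1\otimes N(\tilde m,\tilde v)$, the last two terms have mean absolute value at most $C\eps'|\omega|/\Omega$. Under the same law, $|u-m|>\ell$ has probability at most $C\eps'/\ell$, by \eqref{eq:beta}, Markov's inequality and $|m-\tilde m|\le C$. Therefore
\[
\tilde\nu(\varphi)=\|\tilde w\|\big\{e^{i\vartheta}+O(\eps'|\omega|/\Omega+\eps'/\ell+r)\big\}.
\]
For $a,a'\ge0$ we have $|a-a'e^{i\vartheta}|\ge(a+a')|\sin(\vartheta/2)|$. Hence \eqref{eq:key} gives
\[
|\sin(\vartheta/2)|\le\frac{\eps}{1-\eps}+C\Big(\frac{\eps'|\omega|}{\Omega}+\frac{\eps'}{\ell}+r^c\Big)\le\min(C\eps',1-c)
\]
for $|\omega|\le c_2\Omega$, where $c_2$ is a small constant. The phase $\vartheta$ is linear in $\omega$ and cannot reach $\pm\pi$ on this range. Thus $|\vartheta|\le\pi|\sin(\vartheta/2)|\le C\eps'$. Taking $\omega=c_2\Omega$ gives
\[
|\mu-\tilde\mu+(\tau-\tilde\tau)\lambda|\le C\eps'/\Omega\qquad\text{for all }|\lambda|\le\Omega .
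\]
It follows that $|\mu-\tilde\mu|\le C\eps'/\Omega$ and $|\tau-\tilde\tau|\le C\eps'/\Omega^2$. By \eqref{eq:icc}, also $|\sigma^2-\tilde\sigma^2|\le C\eps'/\Omega^2$.

Relabeling the visits gives the same bounds for every $t$. Since $V_{tk}=\tau_t\tau_k+\sigma_t^2\one\{t=k\}$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Generate both models from the same vector $U\sim N(0,V)$. Given $U_t=u$, the clean record is $(X_t,\mu_t+u)$ in the first model and $(X_t,\mu_t+u+d)$ in the second. In the three cases,
\[
d=\delta X_t^\top\mathbf e_1,\qquad d=\delta,\qquad d=\delta u .
\]
Denote the conditional laws of these records by $J_t(u,\cdot)$ and $\tilde J_t(u,\cdot)$. In each model $u$ is a function of the clean record, so the kernels may depend on it.

Fix a real even Schwartz function $k$ whose Fourier transform equals one on $[-1,1]$. For $\Omega\ge1$ let $k_\Omega(z)=\Omega k(\Omega z)$, and define the signed kernel
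\[
\Xi_t(u,\cdot)=\one\{|u|\le\Omega\}\int k_\Omega(u'-u)\,(\tilde J_t-J_t)(u',\cdot)\,du' .
\]
It has total mass zero. In the first two cases, $\|\Xi_t(u,\cdot)\|\le\E|d|\,\|k_\Omega'\|_{L^1}\le C\delta\Omega$. In the third, differentiation along the dilation gives, for $|u|\le\Omega$,
\[
\|\Xi_t(u,\cdot)\|\le\delta\,\big\|\partial_z\{z\,k_\Omega(z-u)\}\big\|_{L^1}\le C\delta(1+\Omega|u|)\le C\delta\Omega^2 .
\]
Choose $\delta=c\eps/\Omega$ in the first two cases and $\delta=c\eps/\Omega^2$ in the third, so that $\|\Xi_t(u,\cdot)\|\le\eps$. The positive and negative parts of $\Xi_t(u,\cdot)$ have equal mass, at most $\eps/2$. Fix a record $o$ and set
\[
\eps Q_t=(1-\eps)\Xi_t^++a_t(u)\delta_o,\qquad \eps\tilde Q_t=(1-\eps)\Xi_t^-+a_t(u)\delta_o,
\]
where $a_t(u)\ge\eps/2$ makes both total masses equal to $\eps$.

Let $\Psi_t=(1-\eps)J_t+\eps Q_t$ and $\tilde\Psi_t$ be the resulting kernels from $u$ to the observed record. Their difference is $(1-\eps)(J_t-\tilde J_t+\Xi_t)$. For any probability density $w$, therefore,
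\[
\Big\|\int w(u)(\Psi_t-\tilde\Psi_t)(u,\cdot)\,du\Big\|
\le2\|w-k_\Omega*w\|_{L^1}+2\|k\|_{L^1}\int_{|u|>\Omega}w .
\]
Take $w$ to be the density of $U_t$ given the other coordinates. It is Gaussian with variance in $[1/\kappa,\kappa]$. The first term does not depend on its mean. It is at most $Ce^{-c\Omega^2}$, because the Fourier transform of $w-k_\Omega*w$ vanishes on $[-\Omega,\Omega]$ and $\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})$. The average of the second term over the other coordinates is also at most $Ce^{-c\Omega^2}$. Replacing $\Psi_t$ by $\tilde\Psi_t$ one visit at a time gives
\begin{equation}\label{eq:tv}
\|P_\theta-P_{\tilde\theta}\|\le Ce^{-c\Omega^2}.
\end{equation}

Let $\Omega$ be a large multiple of $\sqrt{\ell_0}$. The two laws can then be coupled so that each subject differs with probability at most $(\eta+1/n)/8$. Since $\lfloor\eta n\rfloor+1\ge(\eta n+1)/2$, Markov's inequality shows that at most $\eta n$ subjects differ with probability at least $3/4$. On this event the subject-level adversary makes the samples equal. An estimator then takes the same value on both samples, and so errs by at least half the distance under one of the two parameters.
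\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
For (a), let $Q_t$ add $\delta x^\top\mathbf e_1$ to the response when $\beta=0$, and let $\tilde Q_t$ subtract it when $\beta=\delta\mathbf e_1$. Given $U_t$, the observed record has law $(J_t+\tilde J_t)/2$ in both models.

For (b), we use the two-point argument of \citet{chen2018} conditionally on $B$. The clean records are conditionally independent, and their laws $P_{t,B}$ and $\tilde P_{t,B}$ satisfy $\|P_{t,B}-\tilde P_{t,B}\|\le C\delta$. Define the kernels as in the previous proof, with $\Xi_t$ replaced by $\tilde P_{t,B}-P_{t,B}$. The observed conditional laws are then equal. If $\tau=0$, these kernels do not depend on $B$.

For (c), start from the construction in the previous proof with $\delta=c\eps/\Omega$. Remove mass $\eps/2$ at the point $o$ from each $\Psi_t$ and $\tilde\Psi_t$. Use this mass to output the $t$th coordinate of a vector of records with law $\pi$, generated from the common uniform variable. The observed law becomes
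\[
\mathcal T\pi=\sum_{A\subset\{1,\dots,T\}}(\eps/2)^{|A|}\,\pi_A\otimes R_{A^c}.
\]
Here $\pi_A$ is a marginal of $\pi$, and $R_{A^c}$ is the measure obtained by applying the reduced kernels to $U_{A^c}$. Define $\tilde{\mathcal T}$ in the same way for the second model. Both maps extend linearly to signed measures and preserve total mass. The argument for \eqref{eq:tv} bounds each $\|R_A-\tilde R_A\|$. Hence $\mathcal T-\tilde{\mathcal T}$ is given by a signed kernel of norm at most $Ce^{-c\Omega^2}$.

The marginal of $\tilde{\mathcal T}\pi$ on a set $D$ of visits is $\sum_{A\subset D}(\eps/2)^{|A|}\pi_A\otimes\tilde R_{D\setminus A}$. Given any signed measure, equate this expression with its marginal on $D$ and solve for $\pi_D$ in order of increasing $|D|$. Integrating out one coordinate shows inductively that the solutions are the marginals of a single signed measure. Thus $\tilde{\mathcal T}$ is invertible, and its inverse is given by a signed kernel of norm at most $\eps^{-C}$.

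Take $\Omega=C\sqrt{\log(1/\eps)}$, so that $\mathcal B=\tilde{\mathcal T}^{-1}(\mathcal T-\tilde{\mathcal T})$ has norm at most $1/2$. Let $|\mathcal B|$ be its variation kernel. For any probability measure $\pi_0$, let $\pi$ be the normalization of $\sum_{j\ge0}|\mathcal B|^j\pi_0$. Then $|\mathcal B\pi|\le|\mathcal B|\pi\le\pi$. Hence $\tilde\pi=\pi+\mathcal B\pi$ is nonnegative and has mass one, and $\tilde{\mathcal T}\tilde\pi=\mathcal T\pi$.
\end{proof}

\end{document}
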